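# A SOLVABILITY CRITERION FOR A CLASS OF VARIATIONAL PROBLEMS OF LINEAR GROWTH ON PLANE LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L(\xi)=l(|\xi|)$ grow linearly, with $l$ strictly convex, of class $C^2$, and $l''$ non-increasing on $[0,\infty)$. We ask for which bounded Lipschitz sets $\Omega\subset\mathbb R^2$ the problem

$$\text{minimize}\int_\Omega L(\nabla v(x))dx\quad\text{on}\quad\phi+W^{1,1}_0(\Omega)$$

has a solution for every $\phi\in W^{1,1}(\Omega)\cap C(\overline\Omega)$. A necessary condition is the divergence, at almost every boundary point, of an integral that couples the polar of $l$ with the bending of $\partial\Omega$. This condition is also sufficient when $l$ satisfies a divergence assumption and a doubling assumption, both true for the area. For the area, on a convex set with a convex hole whose curvature measure is $\mu$, the condition reads $\int_0^1\log^+\frac1{\mu(B(x,\rho))}d\rho=\infty$ almost everywhere on the boundary of the hole.

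## 1. Introduction

This paper is about the sets $\Omega$ on which the problem

$$\text{minimize}\int_\Omega L(\nabla v(x))dx\quad\text{on}\quad\phi+W^{1,1}_0(\Omega)\tag{1}$$

can be solved for all continuous data. The Lagrangian is taken in

$$\mathbb L=\big\{L(\xi)=l(|\xi|):\ l\in C^2(\mathbb R)\text{ is even and strictly convex},\ l''\text{ is non-increasing on }[0,\infty),\ \lim_{t\to\infty}l'(t)=1\big\}.$$

Up to normalization, these are the Lagrangians of linear growth in the class of Cellina and Staicu [5]. Their theorem says that (1) is solvable for all $C^2$ data on all bounded $C^2$ domains exactly when the polar satisfies $l^*(1)=+\infty$. Otherwise, an annulus is a counterexample. Beck, Bulíček and Maringová [1], following Serrin [14], found the same condition for $C^1$ domains with an exterior ball, under a different hypothesis on $l''$.

We keep $L$ fixed and ask which domains are good for it. For the area, *classical* solvability for all data requires convexity in the plane [7], and mean convexity for smooth domains in higher dimension [11]. Problem (1), however, prescribes the datum only almost everywhere. On Lipschitz domains this leads to a different answer.

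The datum is known to be attained on suitably convex parts of the boundary. See Miranda [13] for the area, Meyer [12] for general integrands on strictly mean convex $C^2$ portions, and Bildhauer and Fuchs [4] for points of a Lipschitz boundary that admit an enclosing ball. For the area on analytic plane domains, the trace of a solution that leaves its datum is described in [6]. These results do not settle, for instance, the case of a strictly convex hole whose curvature vanishes almost everywhere. To our knowledge, no necessary and sufficient condition on a Lipschitz domain was available, even for the area.

Theorem 1 below gives such a condition in the plane. It is necessary for every $L\in\mathbb L$, and sufficient under Assumption 1, which covers both the area and the Lagrangians growing like $|\xi|-\sqrt{|\xi|}$. For the area, the sign of the curvature almost everywhere does not decide solvability: on a convex hole, what decides is a logarithmic integral of the curvature measure. Moreover, the two classes found in [5] split into a continuum. For every $\gamma_0\in(1,2)$ there is a Lipschitz domain that is good for $l'(t)=1-(1+t)^{-\gamma}$ if and only if $\gamma\le\gamma_0$.

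Some of the tools are borrowed. Comparison with radial functions that become vertical is due to Finn [7]. We use the monotonicity of $l''$ in a barrier as is done in [5]. Proposition 1 adapts Bildhauer's argument for interior $W^{1,1}$ regularity [3]; see also [2], and [9] for its limits. The logarithmic integral recalls the Dini conditions for equations with exponentially degenerate absorption [15].

## 2. Notation and preliminary results

Throughout, $\Omega\subset\mathbb R^2$ is open and bounded, with Lipschitz boundary, and $\mathbb F=W^{1,1}(\Omega)\cap C(\overline\Omega)$. We call $\Omega$ *admissible for $L$* if (1) has a solution for every $\phi\in\mathbb F$. By strict convexity the solution is then unique. The Hessian of $u$ is $H_u$. An inequality for $u\in W^{1,1}(\Omega)$ on a region of the plane is meant almost everywhere on its intersection with $\Omega$.

A *chart* is an open rectangle $I\times I'$, in orthonormal coordinates $(s,y)$, in which $\Omega$ coincides with $\{y>\psi(s)\}$, where $\psi:I\to I'$ is Lipschitz. In a chart we set $x(s)=(s,\psi(s))$ and $\Lambda=\sqrt{1+\operatorname{Lip}(\psi)^2}$. We write $c_{a,b}$ for the affine function that equals $\psi$ at $a$ and at $b$. Where $\psi$ is differentiable, $\nu(x)$ is the inner unit normal.

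For $L\in\mathbb L$ and $t>0$ we have

$$0<t\,l''(t)\le l'(t)<1.\tag{2}$$

The polar of $l$ is $l^*(p)=\sup_t(pt-l(t))$. On $(-1,1)$, its derivative is the inverse of $l'$ and is of class $C^1$. Set

$$Q(\theta)=(l^*)'(1-\theta^2)\quad(0<\theta\le1),\qquad Q(0)=+\infty,\qquad Q(\theta)=0\quad(\theta>1),$$

and $\Theta(\theta)=\int_\theta^\infty Q$. Both functions are non-increasing.

**Assumption 1.** *We have $\int_0^1Q(\theta)d\theta=+\infty$, and there is $D\ge1$ such that $Q(\theta/2)\le DQ(\theta)$ for $0<\theta\le\frac12$.*

Splitting the integral at $\frac14$, we see that this assumption implies

$$\Theta(\theta/2)\le(1+D)\Theta(\theta)\qquad\text{for }0<\theta\le\tfrac14.\tag{3}$$

For the area, $Q(\theta)\le\frac1\theta$ for all $\theta$ and $Q(\theta)\ge\frac1{2\theta}$ for $\theta\le\frac12$, so Assumption 1 holds. For $\gamma>0$, let $L_\gamma\in\mathbb L$ be defined by $l_\gamma'(t)=1-(1+t)^{-\gamma}$, $t\ge0$. Here $Q(\theta)=\theta^{-2/\gamma}-1$ on $(0,1]$. Assumption 1 holds exactly when $\gamma\le2$, while $l_\gamma^*(1)=+\infty$ exactly when $\gamma\le1$.

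We measure the bending of the boundary as follows. If $\nu(x)$ exists and $r,w>0$, set

$$\kappa_{x,r}(w)=\inf\left\{\frac{(w-\langle z-x,\nu(x)\rangle)^+}{|z-x|^2}:\ z\in\partial\Omega,\ 0<|z-x|\le r\right\}.$$

This is a curvature of the complement of $\Omega$, computed with tolerance $w$. It is non-decreasing in $w$ and non-increasing in $r$.

**Definition 1.** *A point $x\in\partial\Omega$ is $L$-concave if $\nu(x)$ exists and, for some $r>0$,*

$$\int_0^1Q\Big(\sqrt{w\,\kappa_{x,r}(w)}\Big)dw<+\infty.\tag{4}$$

For small $w$ the integrand is $(l^*)'(1-w\kappa_{x,r}(w))$, with the convention $(l^*)'(1)=+\infty$. On the inner circle of an annulus, for small $r$, $\kappa_{x,r}$ stays between two positive constants, so (4) means $l^*(1)<+\infty$. This is the obstruction found in [5].

We can now state the criterion.

**Theorem 1.** *Let $L\in\mathbb L$ satisfy Assumption 1, and let $\Omega\subset\mathbb R^2$ be open, bounded and Lipschitz. Then $\Omega$ is admissible for $L$ if and only if its $L$-concave points form a set of length zero.*

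*If they do not, then (1) has no solution for some $\phi\in C^\infty(\mathbb R^2)$. This last statement holds for every $L\in\mathbb L$, without Assumption 1.*

**Corollary 1.** *Let $\Omega=\Omega_0\setminus K$, where $\Omega_0\subset\mathbb R^2$ is open, bounded and convex, and $K\subset\Omega_0$ is compact and convex with non-empty interior. Let $\mu$ be the curvature measure of $\partial K$. Then $\Omega$ is admissible for the area if and only if*

$$\int_0^1\log^+\frac1{\mu(B(x,\rho))}\,d\rho=+\infty\qquad\text{for }\mathcal H^1\text{-almost every }x\in\partial K.$$

**Corollary 2.** *i) Let $L\in\mathbb L$ satisfy Assumption 1. Then every polygon is admissible. So is every $\Omega$ whose boundary is covered by charts in which $\psi'$ is approximately differentiable only on a null set.*

*ii) For every $\gamma_0\in(1,2)$ there is a plane Lipschitz domain that is admissible for $L_\gamma$ if and only if $\gamma\le\gamma_0$.*

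*iii) There are two Lipschitz domains of the form $\{0<s<1,\ \psi(s)<y<1\}$, with $\psi$ strictly concave and $\psi''=0$ almost everywhere, of which exactly one is admissible for the area.*

The property required of $\psi'$ in i) holds for the typical continuous function [10].

We turn to the tools. For $\phi\in\mathbb F$ and $v\in W^{1,1}(\Omega)$ set

$$J(v)=\int_\Omega L(\nabla v)dx+\int_{\partial\Omega}|v-\phi|\,d\mathcal H^1.$$

We use two standard facts from the theory of relaxation ([8]; [3, Appendices A and B]). The infimum of $J$ on $W^{1,1}(\Omega)$ equals the infimum in (1), and $J$ is lower semicontinuous on $W^{1,1}(\Omega)$ for convergence in $L^1$.

A bounded minimizer of $J$ on $W^{1,1}(\Omega)$ will be called a *generalized solution*. A solution to (1) is bounded, by truncation and uniqueness. Hence the solutions to (1) are exactly the generalized solutions whose trace is $\phi$.

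**Proposition 1.** *Let $L\in\mathbb L$ satisfy Assumption 1 and let $\phi\in\mathbb F$. Then a generalized solution exists.*

*Proof.* a) The inverse of $Q$ is $\theta(t)=\sqrt{1-l'(t)}$, so $\int_0^\infty\theta(t)dt=+\infty$. For large $t$ the doubling condition gives $\theta(Dt)\le\theta(t)/2$, whence

$$\tfrac34\theta(t)^2\le l'(Dt)-l'(t)\le Dt\,l''(t).$$

Therefore $\Psi(t)=\int_0^t\sqrt{\tau l''(\tau)}\,d\tau$ tends to $+\infty$. By (2), $0\le\Psi'\le1$.

b) Let $M=\max|\phi|$. Take a minimizing sequence $v_k$ for $J$, made of Lipschitz functions with $|v_k|\le M$. Choose $\varepsilon_k\downarrow0$ so that $\varepsilon_k\int|\nabla v_k|^2\to0$, and let $u_k$ minimize $\int_\Omega(L(\nabla v)+\frac{\varepsilon_k}2|\nabla v|^2)$ on $v_k+W^{1,2}_0(\Omega)$.

Then $u_k$ is a minimizing sequence for $J$, $|u_k|\le M$, and $u_k\in W^{2,2}_{loc}$ by uniform ellipticity. With $t=|\nabla u_k|$, the integrals $\int(t+\varepsilon_kt^2)$ are bounded.

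The eigenvalues of the Hessian of $L$ at $\nabla u_k$ lie in $[l''(t),1/t]$. Fix $\chi\in C_c^\infty(\Omega)$, $\chi\ge0$. Testing the differentiated Euler-Lagrange equation with $\chi^2\partial_iu_k$, we obtain

$$\int\chi^2(l''(t)+\varepsilon_k)|H_{u_k}|^2\le4\int(t+\varepsilon_kt^2)|\nabla\chi|^2\le C.$$

Next, test the equation itself with $u_k\chi^2\min\{1,\Psi(t)/\Psi(T)\}$. This gives

$$\int_{\{t\ge T\}}\chi^2\,t\,l'(t)\le\frac M{\Psi(T)}\int(1+\varepsilon_kt)\Big(2\chi|\nabla\chi|\,t+\chi^2\sqrt{tl''(t)}\,|H_{u_k}|\Big)\le\frac C{\Psi(T)},$$

where the last step uses (2) and the Cauchy-Schwarz inequality.

Thus the gradients $\nabla u_k$ are locally equi-integrable. A subsequence of $u_k$ converges in $L^1$ to a bounded $u\in BV(\Omega)\cap W^{1,1}_{loc}(\Omega)=W^{1,1}(\Omega)$, and $u$ minimizes $J$. □

**Lemma 1.** *Let $L\in\mathbb L$ and let $u$ be a generalized solution. Let $V$ be a $C^1$ vector field on an open set $G\subset\mathbb R^2$, with $|V|\le1$. Let $\zeta\in W^{1,1}(\Omega)$ be non-negative and vanish outside a compact subset of $G$. Assume that the trace of $\zeta$ vanishes almost everywhere on $\partial\Omega\cap\{u\le\phi\}$. Then*

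$$\int_\Omega\langle\nabla L(\nabla u)-V,\nabla\zeta\rangle dx\le\int_\Omega\zeta\operatorname{div}V\,dx.$$

*Proof.* The right derivative of $\varepsilon\mapsto J(u-\varepsilon\zeta)$ at $0$ is non-negative, that is, $\int_\Omega\langle\nabla L(\nabla u),\nabla\zeta\rangle\le-\int_{\partial\Omega}\zeta$. The divergence theorem gives $-\int_\Omega\langle V,\nabla\zeta\rangle\le\int_\Omega\zeta\operatorname{div}V+\int_{\partial\Omega}\zeta$. Add the two inequalities. □

Given a point $x$ and a unit vector $\nu$, we write $h(z)=\langle z-x,\nu\rangle$. The next lemma bounds $u$ near a set $K$ on which nothing is known about $u$ or $\phi$.

**Lemma 2.** *Let $L\in\mathbb L$ and let $u$ be a generalized solution. Let $K$ be compact, let $A\subset B(x,d)$ be a union of connected components of $\Omega\setminus K$, and let $\phi\le\alpha$ on $(\overline A\cap\partial\Omega)\setminus K$. Let $k:(0,w_0]\to(0,\infty)$ be non-decreasing, with $w_0k(w_0)\le\frac18$ and*

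$$h(z)+k(w)|z-x|^2\le w\qquad\text{for }z\in K,\ 0<w\le w_0.$$

*Set $q(w)=Q(\sqrt{wk(w)})$. Then, for $0<w\le w_0$,*

$$u\le\alpha+d\,q(w_0/2)+8\int_{w/16}^{w_0}q\qquad\text{on }A\cap\{h>w\}.$$

*Proof.* a) Suppose that $K\subset\overline B(c,R_0)$, and that $u\le\beta$ on $A\setminus B(c,R_1)$, where $R_1>R_0$ and $\beta\ge\alpha$. Write $R=|z-c|$. We claim that

$$u\le\beta+\int_R^{R_1}(l^*)'\big(\sqrt{R_0/\tau}\big)d\tau\qquad\text{on }A\cap\{R_0<R<R_1\}.\tag{5}$$

Fix $R_2>R_1$. On $G=\{R_0<R<R_2\}$, let $U$ be the right hand side of (5) with $R_2$ in place of $R_1$. The field $V=\nabla L(\nabla U)=-\sqrt{R_0/R}\,\nabla R$ has $\operatorname{div}V<0$.

Let $\chi_\delta$ be $0$ for $R\le R_0+\delta$, be $1$ for $R\ge R_0+2\delta$, and be affine in $R$ in between. Set $\zeta=\chi_\delta(u-U)^+$ on $A\cap G$ and $\zeta=0$ elsewhere. This function vanishes near $K$ and for $R\ge R_1$, so it belongs to $W^{1,1}(\Omega)$. Since $\zeta\le(u-\alpha)^+$, Lemma 1 applies. By the monotonicity of $\nabla L$ it yields

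$$\int_\Omega\zeta\,|\operatorname{div}V|\le-\int_{A\cap G}(u-U)^+\langle\nabla L(\nabla u)-V,\nabla\chi_\delta\rangle.$$

Where $\nabla\chi_\delta\ne0$ we have

$$-\langle\nabla L(\nabla u)-V,\nabla\chi_\delta\rangle\le\frac{1-\sqrt{R_0/R}}\delta\le\frac1{R_0}.$$

This region has area $O(\delta)$, and $(u-U)^+$ is bounded. Letting $\delta\to0$ we get $u\le U$ on $A\cap G$. Letting $R_2\downarrow R_1$ we get (5).

b) Set $w_j=2^{-j}w_0$ and $k_j=k(w_j)$. The set $D_j(a)=\{z:h(z)+k_j|z-x|^2\le a\}$ is the closed disc with centre $x-\nu/(2k_j)$ and radius $r_j(a)=\sqrt{1+4k_ja}/(2k_j)$. We have

$$K\subset D_j(w_j),\qquad D_{j-1}(2w_{j-1})\subset D_j(4w_j),\qquad r_j(4w_j)-r_j(2w_j)\le2w_j.$$

For $\tau\ge r_j(2w_j)$,

$$\sqrt{r_j(w_j)/\tau}\le\Big(\frac{1+4k_jw_j}{1+8k_jw_j}\Big)^{1/4}\le1-\frac{k_jw_j}2\le1-k_{j+1}w_{j+1}.$$

So, when $R_0=r_j(w_j)$, the integrand in (5) is at most $q(w_{j+1})$ for these $\tau$.

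Apply (5) first with $j=0$, $\beta=\alpha$ and $R_1=r_0(2w_0)+d$; in this case $A\setminus B(c,R_1)$ is empty. Then apply it for $j=1,2,\dots$ with $R_1=r_j(4w_j)$. On $A\setminus D_j(2w_j)$, which contains $A\cap\{h>2w_j\}$, we obtain

$$u\le\alpha+d\,q(w_1)+\sum_{i=1}^j2w_iq(w_{i+1})\le\alpha+d\,q(w_1)+8\int_{w_{j+2}}^{w_0}q.$$

Choose $j$ with $2w_j\le w<4w_j$. □

**Lemma 3.** *Let $L\in\mathbb L$ satisfy Assumption 1 and let $u$ be a generalized solution. In a chart, let $[a,b]\subset I$, $\rho=b-a$ and $0<e\le\rho/4$. If $\phi(x(s))\le\alpha$ for $s\in[a,b]$, then*

$$u\le\alpha+C_0\,\rho\,\Theta(e/\rho)\qquad\text{on }\{a<s<b,\ \psi(s)<y<c_{a,b}(s)-e\},$$

*where $C_0$ depends only on $l$ and $\Lambda$.*

*Proof.* Let $K$ be the chord from $x(a)$ to $x(b)$, $x$ its midpoint and $\nu$ its downward normal. The open set $A=\{a<s<b,\ \psi<y<c_{a,b}\}$ has its boundary in $K\cup\partial\Omega$, so it is a union of components of $\Omega\setminus K$.

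Apply Lemma 2 with $k(w)=w/(\Lambda\rho)^2$, $w_0=\rho/4$, $d=2\Lambda\rho$ and $w=e/\Lambda$. On the set in the statement we get

$$u\le\alpha+2\Lambda\rho\,Q\Big(\frac1{8\Lambda}\Big)+8\Lambda\rho\,\Theta\Big(\frac e{16\Lambda^2\rho}\Big).$$

The conclusion follows from (3) and from $\Theta(e/\rho)\ge\Theta(\frac14)>0$. □

The following lemma improves an upper bound for $u$ near a line below which $u$ is small.

**Lemma 4.** *Let $L\in\mathbb L$ satisfy Assumption 1, let $u$ be a generalized solution, and set $C_1=4D^3(1+D^3)$. Let $0<8g\le w\le\rho/20$ and $T=\int_g^wQ(\xi/\rho)d\xi$. Assume that $\beta-\alpha\ge C_1T$ and that, inside $B(x,2\rho)$,*

$$\phi\le\alpha\ \text{ on }\partial\Omega,\qquad u\le\alpha\ \text{ on }\{h<-g/2\},\qquad u\le\beta\ \text{ on }\{h<w\}.$$

*Then $u\le\beta-T/C_1$ on $B(x,\rho/2)\cap\{h<g\}$.*

*Proof.* a) Define $F$ on $[0,w]$ by $F(w)=\beta$ and $F'(\xi)=\frac14Q\big(4\sqrt{\xi^2+g^2}/\rho\big)$. By the monotonicity and the doubling of $Q$,

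$$F(w)-F(0)\le\tfrac14\big(gQ(g/\rho)+T\big)\le\tfrac14(D+1)T.$$

In the same way, $F'(\xi)\ge Q(\xi/\rho)/(4D^3)$ for $\xi\ge g$, and $\int_g^{4g}Q(\xi/\rho)d\xi\le D^3\int_{4g}^{8g}Q(\xi/\rho)d\xi$. Hence

$$F(0)\ge\alpha,\qquad F(4g)\le\beta-T/C_1.\tag{6}$$

Differentiating $l'(4F')=1-16(\xi^2+g^2)/\rho^2$ and using (2), we find

$$l''(4F')F''=-8\xi/\rho^2,\qquad-F''\ge32\,\xi F'/\rho^2.\tag{7}$$

b) Take orthonormal coordinates $(s,y)$ with $y=h+g$ and $s=0$ at $x$. Set

$$\eta(s)=(1-s^2/\rho^2)^2,\qquad G=\{|s|<\rho,\ 0<y<w\eta(s)\},\qquad\xi=\frac y{\eta(s)},\qquad U=F(\xi).$$

We claim that $\operatorname{div}\nabla L(\nabla U)<0$ on $G$.

Let $W=\sqrt{1+\xi^2\eta'^2}$. Then $t=|\nabla U|=F'W/\eta$, and $\nabla U$ has direction $n=(-\xi\eta',1)/W$. We compute

$$\Delta\xi=\frac{2\xi\eta'^2}{\eta^2}-\frac{\xi\eta''}\eta,\qquad\langle H_\xi n^\perp,n^\perp\rangle=-\frac{\xi\eta''}{\eta W^2}.$$

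Since $\operatorname{div}\nabla L(\nabla U)=l''(t)\langle H_Un,n\rangle+\frac{l'(t)}t\langle H_Un^\perp,n^\perp\rangle$, this gives

$$\operatorname{div}\nabla L(\nabla U)=\frac{l''(t)}{\eta^2}\Big[F''W^2+F'\Big(2\xi\eta'^2-\frac{\xi^3\eta'^2\eta\eta''}{W^2}\Big)\Big]-\frac{l'(t)\,\xi\eta''}{W^3}.$$

We have $\eta\le1$, $|\eta'|\le2/\rho$, $\eta''\ge-4/\rho^2$ and $|\xi\eta'|\le1$. By (7), the square bracket is at most $F''+12\xi F'/\rho^2\le\frac58F''<0$. This proves the claim where $\eta''\ge0$.

Where $\eta''<0$ we have $\eta>\frac49$. So $t\le4F'$ and $l''(t)\ge l''(4F')$. By (7), the divergence is then at most $-5\xi/\rho^2+4\xi/\rho^2<0$.

c) For $\delta>0$, set $\zeta=(u-U-\delta)^+$ on $G$ and $\zeta=0$ elsewhere. By the hypotheses and (6), $\zeta$ vanishes where $y<g/2$ and where $F(\xi)>\beta-\delta$. It therefore vanishes outside a compact subset of $G$. Moreover $\zeta\le(u-\alpha)^+$.

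Lemma 1 with $V=\nabla L(\nabla U)$, together with the monotonicity of $\nabla L$, gives $\int\zeta\operatorname{div}V\ge0$. Hence $\zeta=0$, and $u\le U$ on $G$.

Finally, consider a point of $B(x,\rho/2)\cap\{h<g\}$. If $y\le0$, then $u\le\alpha$ there. Otherwise $0<y<2g$ and $\eta\ge\frac9{16}$, so the point lies in $G$ and $\xi<4g$. In both cases (6) gives the conclusion. □

The last tool turns information on each single scale into the condition of Definition 1. Let $f$ be concave on a compact interval $I_0$, and let $s$ be an interior point at which $f$ is differentiable, with tangent line $\lambda_s$. Set

$$g_s(\rho)=\max_\pm\,(\lambda_s-f)(s\pm\rho),\qquad\varrho_s(w)=\sup\{\rho\le\operatorname{dist}(s,\partial I_0):\ g_s(\rho)\le w\}.$$

The function $g_s$ is convex and non-decreasing, and $g_s(\rho)=o(\rho)$.

**Proposition 2.** *Let $L\in\mathbb L$. In a chart, let $f\ge\psi$ be concave on a compact interval $I_0\subset I$. Then $x(s)$ is $L$-concave for almost every $s$ such that $f(s)=\psi(s)$ and*

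$$\int_0^1Q\big(w/\varrho_s(w)\big)dw<+\infty.\tag{8}$$

*Proof.* a) Set

$$k_{s,r}(w)=\inf\Big\{\frac{w+\lambda_s(t)-f(t)}{(t-s)^2}:\ t\in I_0,\ 0<|t-s|\le r\Big\}.$$

Both $k_{s,r}(w)$ and $\varrho_s(w)$ are Borel in $(s,w)$. Let $S_N$ be the set where the integral in (8) is at most $N$. Let $S_{N,r}$ consist of those $s\in S_N$ such that $|S_N\cap P|\ge\frac9{10}|P|$ for every interval $P$ of length at most $r$ with an endpoint at $s$. By the density theorem, countably many sets $S_{N,r}$ cover almost all the points satisfying (8).

We claim that, for all $w,\theta>0$,

$$\Big|\Big\{s\in S_{N,r}:9\sqrt{wk_{s,r}(w)}<\theta\Big\}\Big|\le10\,|X|,\qquad X=\{s\in S_N:\ w/\varrho_s(w)\le\theta\}.\tag{9}$$

We use the uncentred maximal operator $\mathcal M$ on the line, which satisfies $|\{\mathcal M\mu\ge a\}|\le2\mu(\mathbb R)/a$ for every finite measure $\mu$.

Write $\theta=9\sqrt{wk}$ and let $s$ belong to the set on the left of (9). There is $t$, with $d=|t-s|\le r$, such that $w+\lambda_s(t)-f(t)<kd^2$. In particular $d>\sqrt{w/k}$.

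Let $P$ be the open interval between $s$ and $(s+t)/2$, and let $\mu$ be the restriction to $P$ of the measure $-f''$. Since $\lambda_s(t)-f(t)\ge\frac d2\mu(P)$, we have $\mu(P)<4k|P|$. Hence $|\{\mathcal M\mu\ge40k\}|\le|P|/5$.

So the points $s'\in S_N$ in the middle half of $P$ with $\mathcal M\mu(s')<40k$ have measure at least $(\frac12-\frac1{10}-\frac15)|P|=|P|/5$. For such $s'$, and for $\rho=\frac19\sqrt{w/k}<|P|/4$,

$$g_{s'}(\rho)\le\rho\,\mu((s'-\rho,s'+\rho))\le80k\rho^2<w.$$

Thus $s'\in X$. It follows that $\mathcal M1_X(s)\ge\frac15$, and a second use of the maximal inequality proves (9).

b) Integrate (9) against $-Q'(\theta)d\theta$ on $(0,1)$, and then in $w$. We obtain

$$\int_{S_{N,r}}\int_0^1Q\Big(9\sqrt{wk_{s,r}(w)}\Big)dw\,ds\le10N|I_0|,$$

so the inner integral is finite almost everywhere on $S_{N,r}$. It stays finite when $r$ decreases.

Suppose also that $f(s)=\psi(s)$ and that $\psi$ is differentiable at $s$. Then $\lambda_s$ is tangent to $\psi$, and

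$$-\langle x(t)-x(s),\nu(x(s))\rangle\ge\frac{\lambda_s(t)-f(t)}\Lambda,\qquad|x(t)-x(s)|\le\Lambda|t-s|.$$

Hence, for small $r$,

$$\kappa_{x(s),r}(w)\ge\Lambda^{-3}k_{s,r}(w).\tag{10}$$

With $w'=w/(81\Lambda^3)$, the monotonicity of $k_{s,r}$ gives $w\kappa_{x(s),r}(w)\ge81w'k_{s,r}(w')$. This implies (4). □

## 3. Proof of Theorem 1

*Proof of sufficiency.* Assume that the $L$-concave points have length zero. Let $\phi\in\mathbb F$, and let $u$ be the generalized solution given by Proposition 1. Suppose that its trace is not $\phi$. Changing the signs of $u$ and $\phi$ if needed, we may assume that $u>\phi$ on a set of positive length inside one chart. Set

$$m(s)=\lim_{r\to0}\ \operatorname*{ess\,sup}_{\Omega\cap B(x(s),r)}u,\qquad E=\{s\in I:\ m(s)>\phi(x(s))\}.$$

The function $m$ is upper semicontinuous and almost everywhere not smaller than the trace of $u$. So $E$ is a Borel set of positive measure.

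We show in a) that, at the points of $E$, the boundary lies above its short chords. In b) we deduce that it touches a concave majorant on a subset of $E$ of positive measure. In c) we prove (8) for this majorant.

a) Fix $s_0\in E$. Set $x=x(s_0)$, $m=m(s_0)$ and $\alpha_0=\frac12(m+\phi(x))$, so that $\phi\le\alpha_0$ near $x$. Set also

$$\varepsilon=\frac{m-\alpha_0}{C_0+C_1},\qquad\alpha=\alpha_0+C_0\varepsilon,$$

so that $m-\alpha=C_1\varepsilon$. We claim that, if $s_0$ lies in the open middle third of $[a,b]$ and $\rho=b-a$ is small enough, then

$$\delta:=\psi(s_0)-c_{a,b}(s_0)>0\qquad\text{and}\qquad\rho\,\Theta(\delta/\rho)\le\varepsilon.\tag{11}$$

Since $\Theta(0)=+\infty$, there is $e=e(\rho)>0$ with $\rho\,\Theta(e/\rho)=\varepsilon$, and $e/\rho\to0$ as $\rho\to0$. It is enough to prove that $\delta>e$. Assume instead that $\delta\le e$ for arbitrarily short intervals of this kind.

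Let $\nu$ be the upward normal to the chord. A point of $B(x,\rho/3)$ with $h<-2e$ satisfies $a<s<b$ and $y<c_{a,b}(s)-e$. By Lemma 3,

$$u\le\alpha\qquad\text{on }B(x,\rho/3)\cap\{h<-2e\}.$$

Let $\beta\ge m$ be the essential supremum of $u$ on $\Omega\cap B(x,\rho/3)$. We use Lemma 4 with $\rho/6$ in place of $\rho$, with $g=4e$ and with $w=\rho/120$. Here

$$T=\frac\rho6\Big(\Theta(24e/\rho)-\Theta(1/20)\Big).$$

By (3), for small $\rho$ we have $c\varepsilon\le T\le\varepsilon$, where $c>0$ depends only on $D$. In particular $\beta-\alpha\ge C_1T$, so the lemma applies. Its conclusion holds on a neighbourhood of $x$ and gives $m\le\beta-c\varepsilon/C_1$. Since $\beta\to m$ as $\rho\to0$, this is a contradiction, and (11) is proved.

b) Let $F_n$ be the set of those $s\in I$ such that $\psi(s)\ge c_{a,b}(s)$ whenever $[a,b]\subset I$, $b-a<1/n$ and $s$ lies in the open middle third of $[a,b]$. Each $F_n$ is closed in $I$, and $E\subset\bigcup_nF_n$ by a).

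Let $s_0$ be a density point of $F_n$ at which $\psi$ has a tangent line $\lambda$. Let $s_1\ne s_0$ be close enough to $s_0$. By density, we can choose recursively $s_{i+1}\in F_n$ in the open middle third of the segment from $s_0$ to $s_i$. By the definition of $F_n$, the quotients

$$\frac{\psi(s_i)-\lambda(s_i)}{|s_i-s_0|},\qquad i\ge1,$$

are non-decreasing in $i$. They tend to $0$, so $\psi(s_1)\le\lambda(s_1)$.

Thus $\psi\le\lambda$ on some compact interval with rational endpoints that has $s_0$ in its interior. On this interval, the least concave majorant of $\psi$ equals $\psi$ at $s_0$. This happens for almost every $s_0\in E$. Hence there is an interval $I_0$, with least concave majorant $f$, such that $E_1=E\cap\{f=\psi\}$ has positive measure.

c) Let $s_0\in E_1$ be a density point of $E_1$ at which $f$ and $\psi$ are differentiable. Keep $x,m,\varepsilon,\alpha$ as in a), take $\nu=\nu(x)$, and write $g=g_{s_0}$.

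For every small $\rho$ we can choose $a,b\in E_1$ with

$$s_0-\rho<a<s_0-\rho/2,\qquad s_0+\rho/2<b<s_0+\rho.$$

Then $s_0$ lies in the open middle third of $[a,b]$, and $c_{a,b}\ge\lambda_{s_0}-g(\rho)$ on $[a,b]$. In particular $\delta\le g(\rho)$. From (11) we infer

$$g(\rho)>0,\qquad\rho\,\Theta\Big(\frac{g(\rho)}\rho\Big)\le(b-a)\,\Theta\Big(\frac{g(\rho)}{b-a}\Big)\le\varepsilon.\tag{12}$$

Lemma 3, with $e=g(\rho)$, now gives

$$u\le\alpha\qquad\text{on }B(x,\rho/2)\cap\{h<-2g(\rho)\}.\tag{13}$$

Fix $\rho_0$ small, and set $\rho_j=8^{-j}\rho_0$ and $G_j=4g(\rho_j)$. Since $g$ is convex and $g(\rho)=o(\rho)$, we have $0<8G_j\le G_{j-1}\le\rho_j/80$ for $j\ge1$. Define

$$T_j=\int_{G_j}^{G_{j-1}}Q(4\xi/\rho_j)d\xi,\qquad\beta_j=\operatorname*{ess\,sup}_{\Omega\cap B(x,\rho_j/2)\cap\{h<G_{j-1}\}}u.$$

We have $\beta_j\ge m$ and, by (12), $T_j\le\varepsilon$. So $\beta_j-\alpha\ge C_1T_j$. In view of (13), Lemma 4 applies with $\rho_j/4$, $G_j$, $G_{j-1}$ in place of $\rho$, $g$, $w$. It gives

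$$\beta_{j+1}\le\beta_j-T_j/C_1.$$

Since $\beta_j\ge m$ for all $j$, we conclude that $\sum_jT_j<+\infty$.

For $g(\rho_j)<w<g(\rho_{j-1})$ we have $\varrho_{s_0}(w)\le8\rho_j$. Hence, by doubling,

$$\int_{g(\rho_j)}^{g(\rho_{j-1})}Q\Big(\frac w{\varrho_{s_0}(w)}\Big)dw\le D^7\int_{g(\rho_j)}^{g(\rho_{j-1})}Q\Big(\frac{16w}{\rho_j}\Big)dw=\frac{D^7}4T_j.$$

The integrand in (8) is bounded for $w\ge g(\rho_0)$, so (8) holds at $s_0$.

d) We have proved (8) almost everywhere on $E_1$. By Proposition 2, $x(s)$ is $L$-concave for almost every $s\in E_1$. This contradicts the hypothesis. Therefore $u$ has trace $\phi$ and solves (1). □

*Proof of necessity.* Let $L\in\mathbb L$; Assumption 1 is not used here. Suppose that the set of $L$-concave points is not null.

a) At an $L$-concave point, $\kappa_{x,r}(w)$ is positive for every $w>0$, and $w\kappa_{x,r}(w)\to0$ as $w\to0$. By countable subadditivity, there are $r,N>0$, $w_0\in(0,1]$, a point $x_0$ and a non-null set $S\subset\partial\Omega\cap B(x_0,r/4)$ such that, for $x\in S$,

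$$w_0\kappa_{x,r}(w_0)\le\frac18,\qquad\int_0^1Q\Big(\sqrt{w\kappa_{x,r}(w)}\Big)dw\le N.$$

Set $d=1+\operatorname{diam}\Omega$ and $M=2dN/w_0+8N$. Choose $\phi\in C_c^\infty(B(x_0,r/2))$ equal to $M+1$ on $B(x_0,r/4)$.

b) Assume that (1) has a solution $u$. For $x\in S$, apply Lemma 2 with

$$K=\partial\Omega\cap\overline B(x_0,r/2),\qquad A=\Omega,\qquad\alpha=0,\qquad\nu=\nu(x),\qquad k=\kappa_{x,r}.$$

Since $q$ is non-increasing, $q(w_0/2)\le2N/w_0$. Letting $w\to0$, we obtain $u\le M$ on $\{h>0\}$.

The proportion of $\Omega\cap B(x,\rho)$ that lies in $\{h>0\}$ tends to $1$ as $\rho\to0$. On the other hand, for almost every $x\in\partial\Omega$ the average of $|u-\phi(x)|$ on $\Omega\cap B(x,\rho)$ tends to $0$. Hence $\phi\le M$ almost everywhere on $S$, whereas $\phi=M+1$ on $S$. So (1) has no solution. □

## 4. Proof of the Corollaries

We begin with a remark. Suppose that, near $x$, the boundary lies in $\{z:\langle z-x,\nu(x)\rangle\ge0\}$. Then $\kappa_{x,r}(w)\le w/r^2$ for small $r$, and the integrand in (4) is at least $Q(w/r)$. Under Assumption 1, therefore, segments and convex parts of the boundary contain no $L$-concave points in their interior.

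*Proof of Corollary 1.* By the remark, only $\partial K$ matters. In a chart for $\partial K$ the function $\psi$ is concave, and we take $f=\psi$ on a compact interval $I_0$.

We first show that (4) and (8) are equivalent almost everywhere. One implication is Proposition 2. For the other, test the definition of $\kappa_{x(s),r}(w)$ with $z=x(s+\rho)$, where $\rho=\min\{\varrho_s(w),r/\Lambda\}$. This gives

$$w\kappa_{x(s),r}(w)\le\frac{2w^2}{\rho^2}\le\frac{Cw^2}{\varrho_s(w)^2},$$

with $C$ independent of $w$. Since $w/\varrho_s(w)\to0$ as $w\to0$, the doubling of $Q$ shows that (4) implies (8).

For the area, (8) is equivalent to the finiteness of

$$\int_0^1\frac{\varrho_s(w)}w\,dw=\int_0^{\operatorname{dist}(s,\partial I_0)}\log^+\frac1{g_s(\rho)}\,d\rho,$$

where the equality is Fubini's theorem. With $\tilde\mu=-\psi''$ we have

$$\frac\rho4\,\tilde\mu\Big(\big(s-\tfrac\rho2,s+\tfrac\rho2\big)\Big)\le g_s(\rho)\le\rho\,\tilde\mu\big((s-\rho,s+\rho)\big).$$

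In the chart, $\mu$ is the measure $-(\arctan\psi')'$, which lies between $\Lambda^{-2}\tilde\mu$ and $\tilde\mu$. Also $|t-s|\le|x(t)-x(s)|\le\Lambda|t-s|$. So (8) holds exactly when the integral in the statement is finite at $x(s)$, and Theorem 1 concludes the proof. □

*Proof of Corollary 2.* a) The statement on polygons follows from the remark.

If $x(s)$ is $L$-concave, then $\kappa_{x(s),r}(w)>0$ for all $w$, so $\psi$ lies below its tangent near $s$. As in Section 3, such points $s$ belong to one of countably many sets $\{\psi=f\}$, with $f$ concave. On such a set $\psi'=f'$ almost everywhere, and $f'$ is differentiable almost everywhere. Hence $\psi'$ is approximately differentiable at almost every point of the set, which must then be null. This proves i).

b) Let $P_j$ be the piecewise affine interpolation of $s^2$ at the points of $2^{-j}\mathbb Z$. Given numbers $a_j>0$ with $\sup_ja_{j+1}/a_j<1$, set

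$$\psi=-\sum_{j\ge0}a_jP_j,\qquad\Omega=\{0<s<1,\ \psi(s)<y<1\}.$$

On $[0,1]$ the function $\psi$ is Lipschitz and strictly concave. The measure $\psi''$ is purely atomic, so $\psi''=0$ almost everywhere.

Let $s\in(0,1)$ be non-dyadic, and let $[b_j,b_j']$ be the dyadic interval of length $2^{-j}$ that contains it. Then

$$\lambda_s-\psi=\sum_ja_jR_j,\qquad R_j(t)=(t-b_j)(t-b_j')+\big(P_j(t)-t^2\big)\ge0.$$

On one hand, $R_j(t)\ge\frac12\big((t-s)^2-4^{-j}\big)$. On the other hand, let $t$ be the endpoint of $[b_j,b_j']$ farther from $s$. Then $|t-s|\ge2^{-j-1}$, $R_i(t)=0$ for $i\le j$, and $R_i(t)\le4^{-j}$ for $i>j$.

Write $\kappa=\kappa_{x(s),r}$, with $r$ small. Using (10) for the lower bound, we obtain, for large $j$ and all $w>0$,

$$\kappa(a_j4^{-j})\ge\frac{a_j}{2\Lambda^3},\qquad\kappa(w)\le4^{j+1}w+Ca_{j+1}.\tag{14}$$

c) Given $\gamma_0\in(1,2)$, choose $\sigma>0$ with $\gamma_0=\frac{2\sigma+2}{\sigma+2}$, and take $a_j=2^{-\sigma j}$. By (14) and the monotonicity of $\kappa$, the product $w\kappa(w)$ is comparable to $w^{\gamma_0}$ as $w\to0$. For $L_\gamma$, the integrand in (4) is then comparable to $w^{-\gamma_0/\gamma}$.

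If $\gamma>\gamma_0$, almost every point of the arc is $L_\gamma$-concave. If $\gamma\le\gamma_0$, Assumption 1 holds and almost no point of $\partial\Omega$ is $L_\gamma$-concave. Theorem 1 gives ii).

d) For the area, on the domain of c), the integrand in (4) is comparable to $w^{-\gamma_0/2}$, which is integrable. So that domain is not admissible.

Now take $a_j=\exp(-2^j)$. For large $j$ and $a_{j+1}<w<a_j$, (14) gives $w\kappa(w)\le C4^jw^2$. Hence, for the area,

$$\int_{a_{j+1}}^{a_j}Q\big(\sqrt{w\kappa(w)}\big)dw\ge c\,2^{-j}\log\frac{a_j}{a_{j+1}}=c>0.$$

The integral in (4) diverges at every non-dyadic point of the arc, so this second domain is admissible. This proves iii). □
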